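# Exact Duality in Abstract Convexity and Subfields of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract convexity puts no structure on the primal set $X$. We ask how much structure duality forces on $X$, and answer this for every finite-dimensional vector space of abstract linear functions. Zero duality gap with primal attainment holds for all feasible pairs of finitely generated abstract convex functions exactly when the evaluation image $S$ of $X$ contains the Radon point of each of its circuits. We classify all such sets, recursively in the dimension and with no topological hypothesis.

The main step shows that duality produces a field. If such a set has dimension $n\ge2$ and contains $n+3$ points in general position, then it is rational over a subfield $\mathbb F\subset\mathbb R$ in suitable projective coordinates. It contains all $\mathbb F$-rational points of a nonempty open convex set, and it is discrete outside the closure of that set. Every subfield occurs. We also determine exactly which points are generated by iterated Radon points from $n+3$ or more points in general position in $\mathbb R^n$, $n\geq 2$.

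**Contents**

1. Introduction
2. Preliminaries
3. Conditions for Exact Duality
4. The Field of a Stable Set
5. Classification of Stable Sets
6. Examples

## 1 Introduction

In abstract convexity [8], the linear functions of convex analysis are replaced by a prescribed family $\mathcal L$ of functions on a set $X$. Conjugates, subdifferentials and weak duality survive the replacement, but zero duality gap may not. Jeyakumar, Rubinov and Wu [5] related the sum rule to additivity of the epigraphs of conjugates. Bui, Burachik, Kruger and Yost [1] characterized zero duality gap for given functions, with and without primal attainment, assuming neither algebra nor topology on $X$. They also exhibited a space, spanned by $t\mapsto t^2$, in which weak\* closed additivity holds throughout.

This suggests a converse question. *If zero duality gap with attainment holds for a whole class of problems, how much structure must the bare set $X$ have?* We take $\mathcal L$ to be a finite-dimensional vector space and test it on the abstract convex functions generated by finitely many data points.

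The answer is arithmetic. Duality holds precisely when the image $S$ of $X$ under evaluation is closed under Radon points. In dimension at least two, such a set either reduces to lower dimension, is a finite "pinwheel", or is governed by a subfield of $\mathbb R$. The last case always occurs when $S$ has dimension $n\geq2$ and contains $n+3$ points in general position. For instance, the two-variable version of the example in [1], taken over a subfield $\mathbb K$, has the duality property if and only if every positive element of $\mathbb K$ has a square root in $\mathbb K$.

Finite sets closed under Radon points were studied by Nitzan and Perles [6], who call them *Radon stable* and characterize them by uniqueness of triangulation. They credit Kallay (1984) with an inductive description in every dimension. The planar list appears in Eppstein [2]. We claim no novelty for the finite case of our classification.

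The closest work on infinite sets is that of Grüne and Kamali [3]. They showed that, apart from exceptional configurations, the iterated crossings of segments spanned by a finite planar set are dense in its region of Tukey depth two; see [4] for crossings of lines. For sets in general position, we replace density by an exact description, valid in all dimensions $n\geq2$. The idea of recovering a field from incidences goes back to Möbius and von Staudt. Their constructions intersect whole lines, whereas here a segment can never be extended beyond its endpoints.

Section 2 fixes notation. Section 3 reduces duality to stability. Section 4 constructs the field and locates the rational points that a stable set must contain. Section 5 gives the classification and the description of iterated Radon points, and Section 6 gives examples.

## 2 Preliminaries

### 2.1 Abstract Convex Functions

Let $X$ be a nonempty set, $\mathcal L\subset\mathbb R^X$ a finite-dimensional vector space, and $\mathcal H=\mathcal L+\mathbb R$. A function is *$\mathcal H$-convex* if it is the supremum of a nonempty subset of $\mathcal H$. Its conjugate is $f^*(l)=\sup_X(l-f)$, $l\in\mathcal L$. We consider the problems

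$$\inf_{x\in X}\sum_{i=1}^m f_i(x),\tag{P}$$

$$\sup\Big\{-\sum_{i=1}^m f_i^*(l_i):\ l_1+\dots+l_m=0\Big\}.\tag{D}$$

**Definition 1.** (i) *Exact duality* holds for $f_1,\dots,f_m$ if (P) and (D) have the same value and (P) has a solution.

(ii) A function $f$ is *finitely generated* if there are $x_1,\dots,x_k\in X$ and $c_1,\dots,c_k\in\mathbb R$, $k\geq1$, such that
$$f=\sup\{h\in\mathcal H:\ h(x_j)\le c_j,\ j=1,\dots,k\}.$$

For feasible problems, exact duality is the property characterized by $\varepsilon$-subdifferentials in [1, Theorem 21].

Define the *evaluation map* $\delta:X\to\mathcal L^*$ by $\delta(x)(l)=l(x)$, and write $l(z)$ for $z(l)$. Every $\mathcal H$-convex function has the form $\varphi\circ\delta$ with $\varphi$ convex and lower semicontinuous on $\mathcal L^*$. For a finitely generated $f$, linear programming duality lets us take

$$\varphi(z)=\min\Big\{\sum\lambda_jc_j:\ z=\sum\lambda_j\delta(x_j),\ \lambda_j\geq0,\ \sum\lambda_j=1\Big\},\tag{1}$$

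with $\min\emptyset=+\infty$. Then $f^*(l)=\varphi^*(l)=\max_j(l(x_j)-c_j)$.

We use three facts from finite-dimensional convex analysis [7].

- Disjoint nonempty convex sets can be properly separated (Theorem 11.3).
- For proper convex functions, $\operatorname{epi}(\sum\varphi_i)^*=\sum\operatorname{epi}\varphi_i^*$ if the relative interiors of the domains meet, or if the functions are polyhedral and the domains meet (Theorems 16.4 and 20.1).
- Every point outside a closed convex set with nonempty interior lies strictly beyond a *tangent hyperplane*, that is, the unique supporting hyperplane at some boundary point (Theorem 18.8).

### 2.2 Radon Points and Stable Sets

Let $E$ be a real affine space of dimension $n$. We regard it as a hyperplane $\{u=1\}$ in a vector space $V$ of dimension $n+1$. For $A\subset E$, write $\widehat A=\{\lambda a:\lambda>0,\ a\in A\}$. A set is in *general position* if any $n+1$ or fewer of its points are affinely independent.

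A *circuit* is a minimal affinely dependent set $Z$. The signs in its dependence split it into sides $Z_+$ and $Z_-$. Their convex hulls meet in exactly one point, the *Radon point* of $Z$, which is relatively interior to both.

**Definition 2.** A set $S\subset E$ is *stable* if it contains the Radon point of every circuit $Z\subset S$.

Every subset of a line is stable. Convex sets are stable, and intersections of stable sets are stable.

**Lemma 3.** *Let $S$ be stable.*

(i) *If $A,B\subset S$ are finite, all vertices of $\operatorname{co}A\cap\operatorname{co}B$ belong to $S$.*

(ii) (Crossing rule) *If $A,B\subset\widehat S$, $0\neq z\in\operatorname{cone}A\cap\operatorname{cone}B$ and $\operatorname{span}A\cap\operatorname{span}B=\mathbb Rz$, then $z\in\widehat S$.*

(iii) *If $B\subset\widehat S$ is a basis of $V$ and $x=\sum x_bb\in\widehat S$, then the positive part $x_B^+=\sum_{x_b>0}x_bb$ belongs to $\widehat S$.*

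*Proof.* (i) Write a vertex $z$ as a strictly positive combination of an independent set $A'\subset A$, and also of an independent set $B'\subset B$. If $\operatorname{span}A'\cap\operatorname{span}B'$ had dimension at least two, it would contain $v\ne0$ with $u(v)=0$. Then $z\pm\varepsilon v$ would lie in both hulls for small $\varepsilon$. So the spans meet in $\mathbb Rz$. Either $A'$ and $B'$ share a point, which must be $z$, or $A'\cup B'$ is a circuit with Radon point $z$.

(ii) This is a special case of (i).

(iii) Unless $x$ is a multiple of a basis vector, $x$ and the $b$ with $x_b\neq0$ represent a circuit. Its Radon point is a positive multiple of $x_B^+$. ∎

### 2.3 Rational Forms

**Definition 4.** (i) Given a subfield $\mathbb F\subset\mathbb R$ and a basis of $V$, let $\Pi$ be the set of points of $E$ having a nonzero multiple with all coordinates in $\mathbb F$. We call $\Pi$ an *$\mathbb F$-form*.

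(ii) The *depth-two region* of $A\subset E$ is $A^{(2)}=\bigcap_{p\in A}\operatorname{co}(A\setminus\{p\})$.

The basic example of a form is $\mathbb F^n\subset\mathbb R^n$. Linear algebra over $\mathbb F$ gives the following.

- **(F1)** $\Pi$ is dense in $E$ and in every affine subspace spanned by points of $\Pi$.
- **(F2)** If two such subspaces meet in a single point, that point is in $\Pi$. In particular, $\Pi$ is stable.
- **(F3)** With respect to any projective frame in $\Pi$ (that is, $n+2$ points in general position), $\Pi$ consists of the points admitting homogeneous coordinates in $\mathbb F$.

The region $A^{(2)}$ increases with $A$. It contains the Radon point of every circuit in $A$, because any given point is missing from one of the two sides.

## 3 Conditions for Exact Duality

**Lemma 5.** *Let $S$ be stable and let $\varphi_1,\dots,\varphi_m$ be proper convex functions. Suppose that, for each $i$, the point $z$ is a convex combination $\sum_a\alpha_{ia}a$ of points of $S\cap\operatorname{dom}\varphi_i$. Then $z$ is a convex combination $\sum_w\rho_ww$ of points of $S$ with*
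$$\sum_w\rho_w\sum_i\varphi_i(w)\le\sum_i\sum_a\alpha_{ia}\varphi_i(a).$$

*Proof.* Passing to a basic solution of a linear program, we may assume that the $i$th combination is supported on an affinely independent set $A_i$. Let $h_i$ be an affine function agreeing with $\varphi_i$ on $A_i$, so that $\varphi_i\le h_i$ on $\operatorname{co}A_i$. Write $z$ as a convex combination of the vertices of $\bigcap_i\operatorname{co}A_i$. These belong to $S$ by repeated use of Lemma 3(i). The left side is then at most $\sum_ih_i(z)$, which equals the right side. ∎

**Theorem 6.** *Let $S=\delta(X)$. The following are equivalent.*

(i) *$S$ is stable.*

(ii) *For all finitely generated $f_1,\dots,f_m$ whose domains meet, exact duality holds, (D) has a solution, and*
$$\operatorname{epi}\Big(\sum f_i\Big)^*=\sum\operatorname{epi}f_i^*.\tag{2}$$

(iii) *Exact duality holds for every pair of finitely generated functions whose domains meet.*

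(iv) *Whenever two $\mathcal H$-convex functions have nonempty disjoint domains, some $h\in\mathcal H$ is nonpositive on the first domain, nonnegative on the second, and not identically zero on their union.*

*Proof.* (i) ⇒ (ii). Write $f_i=\varphi_i\circ\delta$ as in (1), and put $\varphi=\sum\varphi_i$. Given $l\in\mathcal L$, let $z$ maximize $l-\varphi$. By (1) and Lemma 5, $z=\sum\rho_ww$ with $w\in S$ and $\sum\rho_w\varphi(w)\le\varphi(z)$. Hence some $w\in S$ also maximizes $l-\varphi$. Thus $(\sum f_i)^*=\varphi^*$, with the defining supremum attained. The polyhedral conjugation formula gives (2), and taking $l=0$ gives the other assertions.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Let $Z\subset S$ be a circuit with Radon point $z$, and choose $b\in Z_-$. Generate $f_1$ by the values $0$ on $Z_+$ and $1$ at $b$, and $f_2$ by the value $0$ on $Z_-$, using preimages under $\delta$. The domains meet. Since $f_1^*(l)\geq l(z)$ and $f_2^*(-l)\geq-l(z)$, the value of (D) is at most $0$. So $f_1(x)+f_2(x)\le0$ for some $x$. By (1), $\delta(x)\in\operatorname{co}Z_+\cap\operatorname{co}Z_-=\{z\}$.

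(i) ⇒ (iv). Write the functions as $\varphi_i\circ\delta$, and put $A_i=S\cap\operatorname{dom}\varphi_i$. If $\operatorname{co}A_1$ met $\operatorname{co}A_2$, Lemma 3(i) would give a point of $A_1\cap A_2$. So the hulls are disjoint and can be properly separated.

(iv) ⇒ (i). Suppose the Radon point $z$ of a circuit $Z\subset S$ is not in $S$. The functions generated by the value $0$ on $Z_+$ and on $Z_-$ then have disjoint domains. An affine function separating $Z_+$ from $Z_-$ vanishes at $z$, hence on both hulls. This contradicts (iv). ∎

Stability also gives additivity outside the test class.

**Proposition 7.** *If $\delta(X)$ is stable, then (2) holds for all real-valued $\mathcal H$-convex functions.*

*Proof.* Let $S=\delta(X)$. For $f=\varphi\circ\delta$, let $\check\varphi(z)$ be the infimum of $\sum\alpha_a\varphi(a)$ over all convex combinations $z=\sum\alpha_aa$ of points of $S$. This is a proper convex function with domain $\operatorname{co}S$ and conjugate $f^*$. By Lemma 5, the operation $\varphi\mapsto\check\varphi$ is additive. Apply the conjugation formula to the functions $\check\varphi_i$, which all have the same domain. ∎

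**Remark 8.** The converse of Proposition 7 fails for $X=\mathbb R^2\setminus\{0\}$ with the usual linear functions. Attainment and separation are the properties that detect individual points of $X$.

## 4 The Field of a Stable Set

Throughout this section, $S\subset E$ is stable and $n\geq2$. We prove the following theorem.

**Theorem 9.** *Suppose $U=\operatorname{int}\overline S$ is nonempty. Then $U$ is convex, and there are a subfield $\mathbb F\subset\mathbb R$ and an $\mathbb F$-form $\Pi$ such that:*

(i) *$\Pi\cap U\subset S\subset\Pi$;*

(ii) *at most one point of $S$ lies strictly beyond any tangent hyperplane of $\overline U$;*

(iii) *$\Pi\cap S^{(2)}\cap\operatorname{int}\operatorname{co}S\subset S$.*

*Both $\Pi$ and $\mathbb F$ are determined by $S$.*

### 4.1 Rational Nets

**Lemma 10.** *Let $o,v_1,\dots,v_k\in\widehat S$ be linearly independent, $k\geq2$. Suppose $o+jv_i\in\widehat S$ for all $i$ and all integers $j\geq0$. Then $o+\sum q_iv_i\in\widehat S$ for all rational $q_i>1$.*

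*Proof.* We first treat nonnegative integer coefficients $j_i$, by induction on the number of terms. If $x=o+\sum_{i<s}j_iv_i\in\widehat S$, then
$$x+j_sv_s\in\operatorname{cone}\{x,v_s\}\cap\operatorname{cone}\{o+j_sv_s,v_1,\dots,v_{s-1}\}.$$
The second span does not contain $v_s$, so the crossing rule gives $x+j_sv_s\in\widehat S$.

Now let $N$ be a common denominator of the $q_i$, and let $e_1$ be the first unit vector of $\mathbb R^k$. The point $q$ lies on the segments $[0,Nq]$ and $[e_1,e_1+N(q-e_1)]$. They are not collinear, and their endpoints have nonnegative integer coordinates. Apply the crossing rule again. ∎

A *fork* in $S$ consists of noncollinear points $p,a,b\in S$ together with points $d\in S\cap(p,a)$ and $c\in S\cap(p,b)$. We call $p$ its *apex*.

**Lemma 11.** *Given a fork, some positive multiple $v$ of $c$ satisfies $a+jv\in\widehat S$ for all integers $j\geq0$. Moreover, $S$ is somewhere dense in the plane of the fork.*

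*Proof.* Keeping $a$ fixed, rescale $p,d,b,c$ by positive factors so that $d=p+a$ and $c=p+b$. If $a+jc\in\widehat S$, the crossing rule gives successively
$$(a+jc)+p=d+jc\in\widehat S,\qquad(d+jc)+b=a+(j+1)c\in\widehat S.$$
It applies because $p\notin\operatorname{span}\{c,d\}$ and $b\notin\operatorname{span}\{a,c\}$. This proves the first claim. Symmetrically, $b+jd\in\widehat S$ for all $j\geq0$. Lemma 10 now applies to $o=a+c=b+d$, $v_1=c$ and $v_2=d$. ∎

### 4.2 Construction of the Field

**Proposition 12.** *If $S$ is somewhere dense, there are a form $\Pi\supset S$ and a nonempty open set $W$ with $\Pi\cap W\subset S$.*

*Proof.* **Step 1: a rational chart.** Let $S$ be dense in an open ball $O$. Every open segment with distinct endpoints in $S\cap O$ contains a point of $S$, since it is crossed transversally by an $(n-1)$-simplex with vertices in $S$.

Choose a full-dimensional simplex in $O$ with a vertex $o\in S$. Near its $i$th remaining vertex, choose $p_i,b_i\in S$ not collinear with $o$. Then $p_i,o,b_i$ extend to a fork with apex $p_i$. If the choices are close enough, Lemma 11 gives a basis $o,v_1,\dots,v_n$ of $V$ satisfying the hypothesis of Lemma 10.

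Identify $\xi\in(0,\infty)^n$ with the point of $E$ proportional to $o+\sum\xi_iv_i$. This projective chart preserves segments. In it, $S$ contains all rational points of $(1,\infty)^n$.

**Step 2: the field.** Put $W=(2,3)^n$. Call $v\in\mathbb R^n$ *good* if $(v+\mathbb Q^n)\cap W\subset S$. Rational vectors are good, and goodness is invariant under rational translations. The crossing rule gives:

> (∗) If two affine subspaces meet in a single point $z\in W$, and good vectors are dense in each of them, then $z\in S$.

Let $P$ be a linear projection with rational matrix, and let $v,w$ be good. For $q\in\mathbb Q^n$, the point $Pv+(I-P)w+q$ is the unique intersection of $v+q+\ker P$ and $w+q+\operatorname{ran}P$. By (∗),
$$Pv+(I-P)w\ \text{ is good.}\tag{3}$$
In particular, $Pv$ is good.

Let $\mathbb F=\{t\in\mathbb R:te_1\text{ is good}\}$. A rational projection can take any nonzero rational vector to any rational vector independent of it. Since $n\geq2$, two projections suffice to pass between any two nonzero rational vectors. So, for every nonzero rational vector $w$, the vector $tw$ is good if and only if $t\in\mathbb F$. Hence $\mathbb F$ contains $\mathbb Q$ and is closed under multiplication by rationals.

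Applying (3) to coordinate projections shows that the good vectors are exactly those of $\mathbb F^n$. The projection $\xi\mapsto(\xi_1+\xi_2)e_1$ shows that $\mathbb F$ is closed under addition.

Let $s,t\in\mathbb F$ with $s\neq0$, and let $q\in\mathbb Q^n$. The point $q+(t/s)e_1+te_2$ is the unique intersection of the line $q+\mathbb R(e_1+se_2)$ and the hyperplane $\{\xi_2=q_2+t\}$. Good vectors are dense in both. By (∗), $(t/s)e_1+te_2$ is good, so $t/s\in\mathbb F$. Thus $\mathbb F$ is a field.

Let $\Pi$ be the $\mathbb F$-form defined by $o,v_1,\dots,v_n$. We have shown that $\Pi\cap W\subset S$.

**Step 3: all of $S$ is rational over $\mathbb F$.** First suppose that $x\in S\cap(3,\infty)^n$ has a rational coordinate $x_i$. Choose a rational $\lambda>0$ with $\lambda\max_jx_j<1$. For any $z\in(\lambda x+\mathbb Q^n)\cap W$, the point
$$c=\frac{z-\lambda x}{1-\lambda}$$
is a rational point of $(1,\infty)^n$, and so belongs to $S$. The segment $[c,x]$ meets the hyperplane $\{\xi_i=z_i\}$ only at $z$, since $z_i<3<x_i$. As $z_i$ is rational, the crossing rule gives $z\in S$. Therefore $\lambda x$ is good, and $x\in\mathbb F^n$.

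Now let $x\in S$ be arbitrary, possibly outside the chart. Choose a rational point $c\in(3,\infty)^n$ different from $x$. Near $c$, the segment $[c,x]$ crosses transversally a hyperplane on which one coordinate is a rational constant, at a point $x'\in(3,\infty)^n$ different from $c$. The crossing rule gives $x'\in S$, so $x'\in\mathbb F^n$ by the previous paragraph. The line through $c$ and $x$ is therefore spanned by points of $\Pi$. Two choices of $c$ giving different lines, together with (F2), yield $x\in\Pi$. ∎

### 4.3 Proof of Theorem 9

Take $\Pi$ from Proposition 12. Let $U_0$ be the largest open set with $\Pi\cap U_0\subset S$, and put $K=\overline{U_0}$.

**The set $U_0$ is convex.** The union $O$ of the open segments with distinct endpoints in $U_0$ is open. Let $z\in\Pi\cap O$. All lines through $z$ sufficiently close to a suitable one meet $U_0$ on both sides of $z$. By (F1), two such lines contain points of $\Pi\cap U_0$ on both sides of $z$. The crossing rule gives $z\in S$. Hence $O\subset U_0$.

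**Proof of (i) and (ii).** Let $H$ be tangent to $K$ at $z_0$, and suppose distinct points $p,q\in S$ lie strictly beyond $H$. The line through $p$ and $z_0$ meets $U_0$. Otherwise it would lie in a second supporting hyperplane at $z_0$. Thus $z_0$ belongs to the open set
$$O_p=\bigcup_{a\in U_0}(p,a),$$
and likewise to $O_q$.

Let $O'$ be $O_p\cap O_q$ with the line $pq$ removed. For $z\in\Pi\cap O'$, property (F1) gives $a,b\in\Pi\cap U_0$ with $z\in(p,a)\cap(q,b)$. So $z\in S$, and hence $O'\subset U_0$. But $O'$ contains points strictly beyond $H$, a contradiction.

Every point outside $K$ consequently has a neighbourhood containing at most one point of $S$. It follows that $U=U_0$, which proves (i), (ii) and the convexity of $U$.

**Proof of (iii).** Let $z\in\Pi\cap S^{(2)}\cap\operatorname{int}\operatorname{co}S$. We first show that $z\in\operatorname{co}(S\cap K)$.

Choose a finite $A\subset S$ with $z\in\operatorname{co}A$ and with $|A\setminus K|$ minimal. Suppose $p\in A\setminus K$. There is a finite $B\subset S\setminus\{p\}$ with $z\in\operatorname{co}B$. The vertices of $\operatorname{co}A\cap\operatorname{co}B$ belong to $S$, and their hull contains $z$. A vertex outside $K$ lies strictly beyond some tangent hyperplane, and so do a point of $A$ and a point of $B$. By (ii), these three points coincide. Every vertex outside $K$ therefore belongs to $A\setminus\{p\}$, contradicting minimality.

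If $z\in U$, we are done by (i). Otherwise, let $G$ be the face of $K$ containing $z$ in its relative interior. Then $z\in\operatorname{co}(S\cap G)$. Since $z\in\operatorname{int}\operatorname{co}S$, we can write
$$z=a+\sum_{p\in C}\lambda_pp,\qquad a\in\widehat U,\quad\lambda_p>0,\tag{4}$$
with $C\subset S$ finite. Choose $|C|$ minimal.

We claim that $C$ is linearly independent modulo $\operatorname{span}G$. If not, there is a nontrivial combination $g=\sum\gamma_pp\in\operatorname{span}G$. Multiply it by a nonzero real number so that all $\lambda_p+\gamma_p$ are nonnegative and one vanishes. For large $\tau$ we have $\tau z-g\in\widehat G$, and
$$(\tau+1)z=(a+\tau z-g)+\sum(\lambda_p+\gamma_p)p.$$
The first term belongs to $\widehat U$. This contradicts minimality and proves the claim.

Rescale $z$ and the points of $C$ positively so that their coordinates lie in $\mathbb F$. Since $\widehat U$ is open, we can perturb the coefficients in (4) into $\mathbb F$, adjusting $a$ accordingly. Then $a$ has coordinates in $\mathbb F$, so $a\in\widehat S$ by (i). By the claim,
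$$\operatorname{span}(C\cup\{a\})\cap\operatorname{span}G=\mathbb Rz.$$
The crossing rule, applied to $C\cup\{a\}$ and $S\cap G$, proves (iii).

**Uniqueness.** Every point of $\Pi$ is the intersection of two lines spanned by points of $\Pi\cap U$. By (F2), $\Pi$ is the smallest form containing $S$. By (F3), it determines $\mathbb F$. ∎

## 5 Classification of Stable Sets

### 5.1 The Classification

In Sections 5.1–5.3, $S$ affinely spans $E$ and $n\geq2$.

**Definition 13.** (i) $S$ is the *free sum* of nonempty sets $S_1,S_2$ if $S=S_1\cup S_2$ and $V=\operatorname{span}S_1\oplus\operatorname{span}S_2$.

(ii) Let $S_0$ span a hyperplane of $E$, and let $p,q$ lie strictly on opposite sides of it, with $(p,q)$ passing through $s\in S_0$. Then $S_0\cup\{p,q\}$ is a *splitting* of $S_0$. If $s\notin\operatorname{co}(S_0\setminus\{s\})$, we also call $(S_0\setminus\{s\})\cup\{p,q\}$ a splitting.

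(iii) A *pinwheel* consists of affinely independent points $b_0,\dots,b_n$ and points $a_0,\dots,a_n$ with $b_i\in(a_i,b_{i+1})$. Indices are taken modulo $n+1$.

**Theorem 14.** *The set $S$ is stable if and only if one of the following holds.*

(a) *$S$ is a free sum of two stable sets.*

(b) *$S$ is a splitting of a stable set.*

(c) *$S$ is a pinwheel.*

(d) *$S$ is somewhere dense, its intersection with each proper face of $\operatorname{co}S$ is stable, and for some subfield $\mathbb F$ and some $\mathbb F$-form $\Pi$,*
$$\Pi\cap S^{(2)}\cap\operatorname{int}\operatorname{co}S\ \subset\ S\ \subset\ \Pi.$$

Each stable set invoked in (a), (b) or (d) has smaller dimension. Since all subsets of a line are stable, this is a complete recursive description.

### 5.2 Absorbing Flats

A *flat* is a nonzero subspace of $V$ spanned by points of $S$.

**Definition 15.** A flat $M$ is *absorbing* if $S\subset\operatorname{span}B\cup(M-\operatorname{cone}B)$ whenever $B\subset S$ is a basis of a complement of $M$.

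**Lemma 16.** *Let $S$ be stable.*

(i) *If a flat $M$ is not absorbing, there are $y\notin M$ and $t\in M\setminus\{0\}$ such that $y+t_A^+\in\widehat S$ for every basis $A\subset\widehat S$ of $M$.*

(ii) *If a nonempty set $T\subset S$ contains the Radon point of every circuit of $S$ that meets $T$, then $\operatorname{span}T$ is absorbing.*

*Proof.* If $M$ is not absorbing, there are $B$ as in the definition and a point $x=t+\sum\lambda_bb\in S$ with $0\neq t\in M$ and some $\lambda_b>0$. Put $y=\sum_{\lambda_b>0}\lambda_bb$. Lemma 3(iii), applied to the basis $A\cup B$, gives (i).

For (ii), suppose $M=\operatorname{span}T$ is not absorbing, and take $A\subset T$. The circuit expressing $x$ in the basis $A\cup B$ meets $A$. Its Radon point is a multiple of $y+t_A^+\notin M$, a contradiction. ∎

**Lemma 17.** *Suppose $S$ is stable and satisfies neither (a) nor (b). Then $V$ is its only absorbing flat, and $S\cap\operatorname{int}\operatorname{co}S$ spans $V$.*

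*Proof.* Let $G(x)$ be the face of $\operatorname{cone}S$ containing $x$ in its relative interior. A circuit with Radon point $z$ is contained in $G(z)$.

Suppose $M\neq V$ is an absorbing flat, chosen of maximal dimension. Let $B\subset S$ be a basis of a complement $N$ of $M$. Let $\psi$ be the linear functional equal to $u$ on $M$ and to $0$ on $N$. Each $x\in S\setminus N$ has the form $t-w$ with $t\in M$ and $w\in\operatorname{cone}B$, so $\psi(x)=1+u(w)>0$. Consequently,
$$G(b)\subset N\qquad(b\in B).\tag{5}$$
Every point of $S\setminus M$ belongs to some such $B$. Its face therefore contains no point of $S\cap M$.

Choose $y\in S\setminus M$ with $G=G(y)$ of maximal dimension. Put $J=S\cap\operatorname{ri}G$ and $T=(S\cap M)\cup J$. Suppose a circuit meets $T$ and has Radon point $z\notin M$. The circuit lies in $G(z)$, so it avoids $M$ and meets $J$. Thus $G(z)\supset G$, and maximality gives $z\in J$. By Lemma 16(ii), $\operatorname{span}T$ is absorbing. It strictly contains $M$, so it equals $V$.

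We may therefore choose $B\subset J$, and (5) gives $G\subset N$. Since (a) fails, there is $x\in S\setminus(M\cup N)$. Write $x=t-\sum\lambda_bb$ with $t\in M$ and nonnegative coefficients, and fix $b$ with $\lambda_b>0$.

Suppose $|B|\geq2$. The $b$-coordinate is positive at $b\in G$ and vanishes at another point of $B\subset\operatorname{ri}G$. It is therefore negative at some $b'\in S\cap G$. Replacing $b$ by $b'$ gives a basis of $N$ in which $x$ has a positive $b'$-coordinate. This contradicts absorption. So $M$ is a hyperplane.

By absorption, any two points of $S\setminus M$ lie on opposite sides of $M$. Since (a) fails, there are exactly two, say $p$ and $q$. Let $s$ be the point where $[p,q]$ meets $M$, and put $S_0=(S\cap M)\cup\{s\}$. If $s\notin S$, the crossing rule gives $s\notin\operatorname{co}(S\cap M)$. Replacing $s$ by $p,q$ in a circuit of $S_0$ gives a circuit of $S$ with the same Radon point. So $S_0$ is stable and (b) holds, a contradiction.

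For the last assertion, choose $y\in S$ with $G(y)$ of maximal dimension. As above, $S\cap\operatorname{ri}G(y)$ satisfies the hypothesis of Lemma 16(ii), so it spans $V$. Hence $G(y)=\operatorname{cone}S$. ∎

### 5.3 Proof of Theorem 14

**Sufficiency.** In (a), every circuit lies in one summand.

In (b), a circuit containing $p$ or $q$ contains both, on the same side. It is either $\{p,q,s\}$ or is obtained from a circuit of $S_0$ by replacing $s$ with $p,q$, which preserves the Radon point. If $s$ was removed, one side of every circuit lies in $S_0\setminus\{s\}$, so $s$ is not a Radon point.

In (c), write $b_i=\alpha_ia_i+\beta_ib_{i+1}$. Iterating around the cycle shows that the $a_i$ span a full-dimensional simplex with every $b_j$ in its interior. The $n+1$ defining relations form a basis of all linear relations. Consider the relation of a circuit, expanded in this basis.

- If it uses all the defining relations, the circuit contains every $a_i$ and some $b_j$. It equals this dependent subset, whose Radon point is $b_j$.
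- Otherwise, take a maximal cyclic run $i,\dots,j$ of relations used. The circuit contains the dependent set $\{b_i,a_i,\dots,a_j,b_{j+1}\}$, and so equals it. Its Radon point is $b_i$.

In (d), every Radon point belongs to $\Pi\cap S^{(2)}$. If it is interior to $\operatorname{co}S$, it belongs to $S$ by assumption. Otherwise its circuit lies in a proper face, whose intersection with $S$ is stable.

**Necessity.** We use induction on $n$. The theorem in lower dimensions, together with Theorem 9(i), shows that a stable set of lower dimension is finite unless it has infinitely many collinear points.

Assume that $S$ is stable and that (a) and (b) fail. Lemma 17 applies.

**Case 1: $S$ contains a fork.** By Lemma 11, there is a flat $M$ of dimension at least three such that $\widehat S\cap M$ is dense in a nonempty open convex cone $O\subset M$. Choose $M$ of maximal dimension, and suppose $M\neq V$. Take $y,t$ from Lemma 16(i).

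The set $O'=(O\cap(t+O))\setminus\mathbb Rt$ is nonempty and open in $M$. For $c\in O'$, extend $c,c-t$ to a basis of $M$ contained in $O$. In this basis the positive part of $t$ is $c$. Positive parts depend continuously on the basis, so approximation by bases in $\widehat S\cap M$ shows that $y+c$ is a limit of points of $\widehat S\cap(M+\mathbb Ry)$. Thus $\widehat S$ is somewhere dense in $M+\mathbb Ry$, contradicting maximality.

Therefore $S$ is somewhere dense in $E$, and Theorem 9 gives (d).

**Case 2: $S$ contains no fork.** We show in three steps that $S$ is a pinwheel.

*Step 1: no six points are collinear.* Otherwise, let $M$ be the two-dimensional flat they span, and take $y,t$ from Lemma 16(i). Three of the points, $c,c',c''$, lie in one open half-plane of $M$ bounded by $\mathbb Rt$. Order them by increasing angle from $t$. Then
$$t=\lambda'c-\mu'c'=\lambda''c-\mu''c'',$$
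with all four coefficients positive and $\lambda'\neq\lambda''$. Both $y+\lambda'c$ and $y+\lambda''c$ belong to $\widehat S$. The corresponding points, together with $c,c',c''$, form a fork with apex $c$, a contradiction.

*Step 2: an empty simplex.* Choose a full-dimensional simplex $\Delta$ with vertices in $S\cap\operatorname{int}\operatorname{co}S$. Suppose $c\in S\cap\operatorname{int}\Delta$. The set $S\setminus\Delta$ is not contained in a line through $c$. Otherwise a nonconstant affine function, constant on that line, would attain its maximum over $S$ at a vertex of $\Delta$.

So there are $x,x'\in S\setminus\Delta$ not collinear with $c$. By Lemma 3(i), the segments $[c,x]$ and $[c,x']$ leave $\Delta$ at points of $S$, giving a fork.

Hence $S\cap\Delta$ lies in the facets of $\Delta$. By Step 1 and induction, it is finite. Choose a full-dimensional simplex of least volume with vertices $b_0,\dots,b_n$ in $S\cap\Delta$. It contains no other point of $S$, and its vertices are interior to $\operatorname{co}S$.

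*Step 3: the cycle.* Use coordinates in the basis $b_0,\dots,b_n$. By Lemma 3(iii) and emptiness, each vector of $\widehat S$ has exactly one positive coordinate. Write $i\to j$ if some $x\in S$ has $x_i>0>x_j$. Since the basis points are interior, every $j$ has a predecessor.

The predecessor is unique. Indeed, suppose $x_i>0>x_j$ and $x'_k>0>x'_j$ with $i\neq k$. Rescale positively so that $x_j=x'_j$. In the basis obtained by replacing $b_j$ with $x$, the positive part of $x'=x+(x'-x)$ is the coordinatewise maximum of $x$ and $x'$. This vector belongs to $\widehat S$ and has two positive coordinates, which is impossible.

Following predecessors gives a cycle $\Gamma$. On $S$, the functional $\sum_{j\in\Gamma}x_j$ is at least $1$ when the positive coordinate belongs to $\Gamma$, and is $0$ otherwise. Being nonnegative and nonzero, it cannot vanish at an interior point. So $\Gamma$ contains every index.

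After relabelling, the only arrows are $i\to i+1$. Every point $x\in S$ outside the basis thus satisfies $b_i\in(x,b_{i+1})$ for some $i$. For each $i$ there is at least one such point $a_i$. Two of them, together with $b_{i-1}\in(a_{i-1},b_i)$, would form a fork with apex $b_i$. So $S$ is a pinwheel. ∎

**Corollary 18.** *Let $n\geq2$, and suppose $S\subset E$ contains $n+3$ points in general position. Then $S$ is stable if and only if it satisfies (d). In that case all conclusions of Theorem 9 hold.*

*Proof.* A free sum contains at most $n+1$ points in general position, and a splitting at most $n+2$. In a pinwheel, the hyperplane $\{x_i=0\}$ contains all points except $b_i,a_i,a_{i-1}$. A subset of $n+3$ points in general position would contain these three points for every $i$. It would then contain a collinear triple, a contradiction. ∎

### 5.4 Iterated Radon Points

Let $R(A)$ be the smallest stable set containing $A$. It consists of the points obtained from $A$ by taking Radon points finitely many times. By Theorem 6, it is the smallest enlargement of $A$ on which exact duality holds for all feasible finitely generated problems.

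If $A$ contains a projective frame, let $\mathbb F_A$ be the field generated by the ratios of the homogeneous coordinates of points of $A$ in that frame. Let $\Pi_A$ be the corresponding form. By (F3), it is the smallest form containing $A$.

**Theorem 19.** *Let $n\geq2$, and suppose $A\subset E$ contains $n+3$ points in general position. Then $R(A)$ and $A\cup(\Pi_A\cap A^{(2)})$ coincide in $\operatorname{int}\operatorname{co}A$. If all of $A$ is in general position, then*
$$R(A)=A\cup\big(\Pi_A\cap A^{(2)}\big).$$

*Proof.* Put $A'=A\cup(\Pi_A\cap A^{(2)})$. For $p\in A$, we have $A'\setminus\{p\}\subset\operatorname{co}(A\setminus\{p\})$. Hence $(A')^{(2)}\subset A^{(2)}$. By (F2), all Radon points of $A'$ lie in $\Pi_A\cap A^{(2)}$. So $A'$ is stable and $R(A)\subset A'$.

Conversely, Corollary 18 applies to $R(A)$, whose form contains $\Pi_A$. Theorem 9(iii) gives
$$\Pi_A\cap A^{(2)}\cap\operatorname{int}\operatorname{co}A\subset R(A).$$

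If $A$ is in general position, every boundary point of $\operatorname{co}A$ that belongs to $\operatorname{co}A$ has a unique representation as a convex combination of points of $A$. It therefore does not belong to $A^{(2)}$. ∎

## 6 Examples

We first consider several-variable versions of the space in [1, Section 5]. Let $T\subset[0,\infty)$ be unbounded and contain $0$ and $1$. Put
$$X=T^n,\qquad\mathcal L=\{t\mapsto a_1t_1^2+\dots+a_nt_n^2:\ a\in\mathbb R^n\}.$$
For $n=1$, the conditions of Theorem 6 hold for every $T$.

**Proposition 20.** *For $n\geq2$, the conditions of Theorem 6 hold if and only if*
$$T=\{\sqrt a:\ a\in\mathbb F,\ a\geq0\}$$
*for some subfield $\mathbb F\subset\mathbb R$.*

*Proof.* Here $S=Q^n$, where $Q=\{t^2:t\in T\}$. If $Q=\mathbb F\cap[0,\infty)$, then $S$ is the intersection of a form with a convex set, so it is stable.

Conversely, let $S$ be stable. Since $Q$ is infinite, $S$ lies in no finite union of hyperplanes, and so contains $n+3$ points in general position. Apply Corollary 18. The form contains the frame $0,e_1,\dots,e_n,(1,\dots,1)$, so it equals $\mathbb F^n$ by (F3). Thus $Q\subset\mathbb F$.

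The only extreme point of $\operatorname{co}S=[0,\infty)^n$ is $0$. Therefore $S^{(2)}=\operatorname{co}(S\setminus\{0\})$, which contains all $z\geq0$ with $\sum z_i\geq1$. For each positive $a\in\mathbb F$, Theorem 9(iii) gives $(a,1,\dots,1)\in S$. Hence $a\in Q$. ∎

Now let $T$ be the nonnegative part of a subfield $\mathbb K$. The squares of $\mathbb K$ generate $\mathbb K$, so the condition says that every positive element of $\mathbb K$ is a square in $\mathbb K$. It fails for $\mathbb Q$. The smallest field for which it holds is the field of ruler-and-compass constructible numbers.

**Example 21.** Let $A$ be the vertex set of a regular pentagon. Then $A^{(2)}$ is the closed inner pentagon cut out by the diagonals. In affine coordinates based on three vertices, $A\subset\mathbb Q(\sqrt5)^2$. The endpoints and the two crossings on a diagonal have irrational cross-ratio, so $\mathbb F_A=\mathbb Q(\sqrt5)$. By Theorem 19, repeated crossings of segments add to $A$ exactly the points of the closed inner pentagon with coordinates in $\mathbb Q(\sqrt5)$.

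**Example 22.** Let $\mathbb F$ be any subfield and $n\geq2$. Start with $\mathbb F^n\cap(0,1)^n$, and add an arbitrary stable subset of $\mathbb F^n$ in the relative interior of each facet of the cube. The result is stable. Indeed, a Radon point in the open cube is $\mathbb F$-rational, and a Radon point on the boundary comes from a circuit in one facet.

Thus every subfield occurs in Theorem 9. Different facets may carry different subfields of $\mathbb F$, or finite configurations, so the condition on faces in Theorem 14(d) is needed.

## References

[1] H. T. Bui, R. S. Burachik, A. Y. Kruger and D. T. Yost. Zero duality gap in view of abstract convexity. Preprint, October 21, 2019.

[2] D. Eppstein. Happy endings for flip graphs. arXiv:cs/0610092.

[3] A. Grüne and S. Kamali. On the density of iterated line segment intersections. *Comput. Geom.*, 40:23–36, 2008.

[4] D. Ismailescu and R. Radoičić. A dense planar point set from iterated line intersections. *Comput. Geom.*, 27:257–267, 2004.

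[5] V. Jeyakumar, A. M. Rubinov and Z. Y. Wu. Generalized Fenchel's conjugation formulas and duality for abstract convex functions. *J. Optim. Theory Appl.*, 132:441–458, 2007.

[6] N. Nitzan and M. A. Perles. Radon stability. *Israel J. Math.*, 196:483–490, 2013.

[7] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[8] A. M. Rubinov. *Abstract Convexity and Global Optimization*. Kluwer, Dordrecht, 2000.
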